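# A Short Proof of Local Convergence for Inexact Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eisenstat and Steihaug proved that an inexact quasi-Newton method is locally Q-linearly convergent under three conditions: the Jacobian is Dini continuous at the solution, the updates are of bounded deterioration about a suitable matrix, and the forcing terms stay uniformly below an explicit threshold. We give a short proof of this theorem, with the same hypotheses and the same rate. The error in the iterate is estimated from one identity, in which the approximate Jacobian is not inverted. The error in the matrix is measured on a logarithmic scale, where updates and changes of norm telescope together. We also give brief proofs of the accompanying results on superlinear convergence.

## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$, and let $\|\cdot\|$ denote both a vector norm and the matrix norm it induces. We study the iterative solution of

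$$F(x)=0 \tag{1.1}$$

near a point $x^*$, under the following assumptions.

A.1: $F(x^*)=0$.

A.2: $F'$ exists on an open set $\Omega$ containing $x^*$.

A.3: The matrix $F'(x^*)$ is invertible.

A.4: The modulus $\omega(u)=\sup\{\|F'(x)-F'(x^*)\|:\|x-x^*\|\le u\}$ satisfies the Dini condition

$$\int_0^{a}\frac{\omega(u)}{u}\,du<\infty\quad\text{for some }a>0. \tag{1.2}$$

Changing the norms replaces $\omega(u)$ by at most $c\,\omega(cu)$ for a constant $c$, so A.4 does not depend on the norms.

The inexact quasi-Newton methods of Steihaug [9] are specified by forcing terms $\theta_k\ge0$ and a set-valued update function $U$. Starting from $x_0$ and $B_0$, step $k=0,1,\dots$ reads

$$\text{choose } s_k \text{ so that } r_k=B_ks_k+F(x_k) \text{ satisfies } \|r_k\|\le\theta_k\|F(x_k)\|; \tag{1.3}$$

$$\text{put } x_{k+1}=x_k+s_k \text{ and choose } B_{k+1}\in U(x_k,x_{k+1},B_k). \tag{1.4}$$

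The choice $B_k=F'(x_k)$ corresponds to the inexact Newton methods of Dembo, Eisenstat and Steihaug [3].

The main theorem of Eisenstat and Steihaug [7, Theorem 2.2] gives local linear convergence of (1.3)–(1.4) when $U$ is of bounded deterioration and the forcing terms are small enough. The plan of their proof goes back to Broyden, Dennis and Moré [1]: the error contracts as long as $B_k$ stays near a reference matrix, and $B_k$ stays near it as long as the error contracts. We keep this plan and simplify both halves.

Section 2 contains the complete proof, which relies on no outside result. The remaining sections are not needed for it. Section 3 treats the characterization of superlinear convergence from [7], and Section 4 applies both results to least change secant updates.

## 2. Local convergence

Fix a nonsingular matrix $B_*$ and a matrix norm $\|\cdot\|_{M_0}$. Write $\|v\|_*=\|B_*v\|$ and $e_k=x_k-x^*$. From now on $\omega$ is measured in these norms:

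$$\omega(u)=\sup\{\|F'(x)-F'(x^*)\|_{M_0}:\|x-x^*\|_*\le u\}.$$

The function $U$ assigns a nonempty set of matrices to each point of an open neighborhood $N$ of $(x^*,x^*,B_*)$. It is of *bounded deterioration* for $B_*$, with constant $\alpha\ge0$, if whenever $(x_k,x_{k+1},B_k)\in N$ the update $B_{k+1}$ comes with a norm $\|\cdot\|_{M_{k+1}}$ such that

$$\|B_{k+1}-B_*\|_{M_{k+1}}\le(1+m_k)\|B_k-B_*\|_{M_k}+m_k, \tag{2.1}$$

$$\|A\|_{M_k}\le(1+m_k)\|A\|_{M_{k+1}}\quad\text{for all }A\in\mathbf R^{n\times n}, \tag{2.2}$$

where $m_k=\alpha\max\{\omega(\|e_k\|_*),\omega(\|e_{k+1}\|_*)\}$. This is the hypothesis of [7, Theorem 2.2], written along the iteration. We first examine a single step.

**Lemma 2.1:** Assume A.1 and A.2. Let $\|I-F'(x^*)B_*^{-1}\|\le r^*$, $\theta\ge0$ and $q\equiv r^*+\theta(1+r^*)<t<1$. For all $(x,B)$ close enough to $(x^*,B_*)$,

$$\tfrac12\|v\|_*\le\|Bv\|\le2\|v\|_*\quad\text{for all }v, \tag{2.3}$$

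and every $s$ with $\|Bs+F(x)\|\le\theta\|F(x)\|$ satisfies $\|x+s-x^*\|_*\le t\|x-x^*\|_*$.

**Proof:** Put $\eta=(t-q)/4$, $e=x-x^*$ and $e_+=e+s$. By the definition of the derivative, $F(x)=F'(x^*)B_*^{-1}(B_*e)+o(\|e\|)$. So for $(x,B)$ close enough to $(x^*,B_*)$,

$$\|F(x)-B_*e\|\le(r^*+\eta)\|e\|_*,\qquad \|(B-B_*)v\|\le\eta\|v\|_*\quad\text{for all }v.$$

The second bound gives (2.3), and the first gives $\|F(x)\|\le(1+r^*+\eta)\|e\|_*$. Taking norms in the identity

$$B_*e_+=[Bs+F(x)]-[F(x)-B_*e]-(B-B_*)(e_+-e)$$

yields

$$\|e_+\|_*\le\theta(1+r^*+\eta)\|e\|_*+(r^*+\eta)\|e\|_*+\eta(\|e_+\|_*+\|e\|_*).$$

Since $\theta<1$, we get $(1-\eta)\|e_+\|_*\le(q+3\eta)\|e\|_*$. Finally, $q+3\eta=t-\eta\le(1-\eta)t$.

Q.E.D.

**Theorem 2.2** (Eisenstat and Steihaug [7])**:** Assume A.1–A.4. Let $U$ be of bounded deterioration for $B_*$, and let

$$\|I-F'(x^*)B_*^{-1}\|\le r^*<1,\qquad \theta_k\le\theta<\frac{1-r^*}{1+r^*}.$$

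For each $t$ with $r^*+\theta(1+r^*)<t<1$ there is an $\varepsilon>0$ with the following property. If $\|x_0-x^*\|_*\le\varepsilon$ and $\|B_0-B_*\|_{M_0}\le\varepsilon$, then, whatever choices are made in (1.3)–(1.4), the iteration is defined for all $k$ and

$$\|x_{k+1}-x^*\|_*\le t\,\|x_k-x^*\|_*. \tag{2.4}$$

In particular $x_k\to x^*$. The sequences $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded.

**Proof:** Put $d_j(B)=\log(1+\|B-B_*\|_{M_j})$. Add $1$ to both sides of (2.1) and (2.2), take logarithms, and use $\log(1+m_j)\le m_j$. This gives

$$d_{j+1}(B_{j+1})\le d_j(B_j)+m_j,\qquad d_j(B)\le d_{j+1}(B)+m_j\quad\text{for all }B. \tag{2.5}$$

Thus an update costs at most $m_j$, and so does a return to the previous norm.

Choose $\delta>0$ so that Lemma 2.1 applies to $(x,B)$, and $(x,\bar x,B)\in N$, whenever $\|x-x^*\|_*$, $\|\bar x-x^*\|_*$ and $d_0(B)$ are at most $\delta$. On the interval $[t^j\varepsilon,t^{j-1}\varepsilon]$ we have $\omega\ge\omega(t^j\varepsilon)$, and $du/u$ integrates to $\log(1/t)$. Hence, by A.4,

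$$S(\varepsilon)\equiv\sum_{j\ge0}\omega(t^j\varepsilon)\le\frac1{\log(1/t)}\int_0^{\varepsilon/t}\frac{\omega(u)}u\,du\to0\quad\text{as }\varepsilon\to0. \tag{2.6}$$

Fix $\varepsilon>0$ with $\varepsilon+2\alpha S(\varepsilon)\le\delta$.

We show by induction that $\|e_k\|_*\le t^k\varepsilon$ and $d_0(B_k)\le\delta$. Both hold for $k=0$, since $d_0(B_0)\le\varepsilon$. Suppose they hold up to index $k$. By Lemma 2.1, $B_k$ is nonsingular, so (1.3) has a solution, and every solution satisfies (2.4). Therefore $\|e_{k+1}\|_*\le t^{k+1}\varepsilon$, the update $B_{k+1}$ is defined, and $m_j\le\alpha\,\omega(t^j\varepsilon)$ for $j\le k$. Apply the second inequality of (2.5) for $j=0,\dots,k$, and then the first for $j=k,\dots,0$:

$$d_0(B_{k+1})\le d_{k+1}(B_{k+1})+\sum_{j=0}^km_j\le d_0(B_0)+2\sum_{j=0}^km_j\le\varepsilon+2\alpha S(\varepsilon)\le\delta. \tag{2.7}$$

This completes the induction. The bounds on $B_k$ and $B_k^{-1}$ follow from (2.3).

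Q.E.D.

For Hölder continuous $F'$ and a fixed matrix norm, Theorem 2.2 contains the linear convergence results of Broyden, Dennis and Moré [1] ($\theta=r^*=0$), Dennis and Walker [6] ($\theta=0$) and Steihaug [9] ($r^*=0$).

The only earlier proof of the general theorem known to us is that of [7]. It solves the recurrence (2.1) in a separate lemma and then converts between the norms. It also bounds $B_k^{-1}-B_*^{-1}$ by the Banach perturbation lemma, applies a mean value theorem, and combines the estimates through four auxiliary functions of $\varepsilon$. The classical proofs of special cases, such as [1] and [5, Chapter 8], likewise need a perturbation bound for the inverse and a mean value estimate. Here the chain (2.7) replaces both the recurrence lemma and the norm conversion, while Lemma 2.1 needs only the triangle inequality and the definition of $F'(x^*)$.

The individual devices have precedents. Isolating a one-step lemma is standard; see, for example, Martínez [8]. Absorbing $\eta\|e_+\|_*$ into the left side is the usual perturbation argument for strong metric subregularity; see Cibulka, Dontchev and Kruger [2, Theorem 2.1 and Section 6.2]. Adding $1$ to (2.1) is a familiar step for discrete Gronwall inequalities, and is implicit in the bound of [7, Lemma 2.1]. That lemma also compares the series in (2.6) with the Dini integral. Our contribution is the reduction of the general theorem to Lemma 2.1 and (2.7).

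## 3. Characterization of Superlinear Convergence

We write $a_k=o(b_k)$ if, for each $\gamma>0$, $a_k\le\gamma b_k$ for all large $k$. The next result is [7, Theorem 3.2], which unifies the criteria of Dennis and Moré [4] and of Dembo, Eisenstat and Steihaug [3]. The proof is a condensed form of the one in [7].

**Theorem 3.1:** Assume A.1–A.3. Let $x_k\to x^*$, $s_k=x_{k+1}-x_k$ and $r_k=B_ks_k+F(x_k)$. If two of the following conditions hold, then all three do:

$$\|e_{k+1}\|=o(\|e_k\|), \tag{3.1}$$

$$\|r_k\|=o(\|F(x_k)\|), \tag{3.2}$$

$$\|r_k-F(x_{k+1})\|=o(\|s_k\|). \tag{3.3}$$

**Proof:** Since $F(x_k)=F'(x^*)e_k+o(\|e_k\|)$ and $F'(x^*)$ is invertible, $\|F(x_k)\|$ and $\|e_k\|$ are within constant factors of each other for large $k$.

If (3.1) holds, the same is true of $\|s_k\|$ and $\|e_k\|$, and $\|F(x_{k+1})\|=o(\|e_k\|)$. Then (3.2) and (3.3) are each equivalent to $\|r_k\|=o(\|e_k\|)$.

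If (3.2) and (3.3) hold, then

$$\|e_{k+1}\|=O\big(\|r_k\|+\|r_k-F(x_{k+1})\|\big)=o\big(\|e_k\|+\|e_{k+1}\|\big),$$

which implies (3.1).

Q.E.D.

## 4. Applications: Least Change Secant Updates

We treat together the fixed scale and rescaled methods of [7, Theorems 4.4 and 5.6], using the standard projection argument of [6] and [8]. Take $B_*=F'(x^*)$ and add the following assumption.

A.5: On $\Omega$, $F'$ is continuous and takes its values in a subspace $\mathbf A$ of $\mathbf R^{n\times n}$.

For $x$ and $\bar x$ near $x^*$, put $s=\bar x-x$, $y=F(\bar x)-F(x)$ and

$$J=\int_0^1F'(x+\tau s)\,d\tau,\qquad w=\max\{\omega(\|x-x^*\|_*),\omega(\|\bar x-x^*\|_*)\}.$$

Then $\|J-B_*\|_{M_0}\le w$, and $J$ lies in the affine space $\mathbf V=\{A\in\mathbf A:As=y\}$.

For symmetric positive definite $W$, let $\|A\|_W=\|W^{-1/2}AW^{-1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. The least change update $B^+$ is the point of $\mathbf V$ nearest to $B$ in this norm. There are two cases.

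(a) *Fixed scale:* $W=W_*=I$.

(b) *Rescaled:* $F$ is a gradient, $W_*=B_*$ is positive definite, and $W$ is $F'(\bar x)$ or $J$.

In both cases we take $\|\cdot\|_{M_0}=\|\cdot\|_{W_*}$ and abbreviate this norm to $|\cdot|$.

**Lemma 4.1:** If $w\le\frac12$, then $B^+$ is defined and

$$|B^+-J|^2+|B^+-B|^2\le(1+4w)^2\,|B-J|^2. \tag{4.1}$$

**Proof:** Since $|W-W_*|\le w$, the symmetric matrix $W_*^{-1/2}WW_*^{-1/2}$ has its eigenvalues in $[1-w,1+w]$. So $W$ is positive definite, and $G=W^{-1/2}W_*^{1/2}$ satisfies $\|G\|_2^2\le1/(1-w)$ and $\|G^{-1}\|_2^2\le1+w$. From $W^{-1/2}AW^{-1/2}=G(W_*^{-1/2}AW_*^{-1/2})G^T$ we obtain

$$\frac{|A|}{1+w}\le\|A\|_W\le\frac{|A|}{1-w}.$$

Insert these bounds in the Pythagorean identity $\|B^+-J\|_W^2+\|B^+-B\|_W^2=\|B-J\|_W^2$, and use $(1+w)/(1-w)\le1+4w$.

Q.E.D.

**Theorem 4.2:** Assume A.1–A.5. Let $B_{k+1}$ be the least change update of $B_k$ in case (a) or (b), and let $\theta_k\le\theta<t<1$. If $x_0$ and $B_0$ are close enough to $x^*$ and $F'(x^*)$, then the conclusions of Theorem 2.2 hold and $\|y_k-B_ks_k\|=o(\|s_k\|)$. If also $\theta_k\to0$, then $x_k\to x^*$ Q-superlinearly.

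**Proof:** By A.4 and the monotonicity of $\omega$, we can choose $N$ so that $w\le\frac12$ on it. Then (4.1) gives

$$|B^+-B_*|\le(1+4w)(|B-B_*|+w)+w\le(1+4w)|B-B_*|+4w.$$

So Theorem 2.2 applies with $\alpha=4$, $r^*=0$ and the fixed norm $|\cdot|$. Consequently $\rho_k=|B_k-B_*|$ is bounded, and $\sum w_k<\infty$ by (2.6).

The numbers $|B_k-J_k|$ and $|B_{k+1}-J_k|$ differ from $\rho_k$ and $\rho_{k+1}$ by at most $w_k$. Hence (4.1) yields, for some constant $C$,

$$|B_{k+1}-B_k|^2\le\rho_k^2-\rho_{k+1}^2+Cw_k.$$

Summing over $k$ shows that $B_{k+1}-B_k\to0$. Therefore

$$F(x_{k+1})-r_k=y_k-B_ks_k=(B_{k+1}-B_k)s_k$$

has norm $o(\|s_k\|)$, which is (3.3). If $\theta_k\to0$, then (3.2) holds as well, and Theorem 3.1 gives (3.1).

Q.E.D.
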